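# Exponentially Consistent Recovery of a Central Subspace of Known Dimension for Every Density Using the Rényi Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iaci and Sriram estimate the Central Subspace (CS) for regression by maximizing a kernel estimate of a Rényi divergence, and prove that a trimmed version is strongly consistent for uniformly continuous densities. We show that the untrimmed estimator is strongly consistent, with exponentially small error probability, whenever the data have a joint density and the CS exists with known dimension. No continuity, moment or tail condition is needed, and an adversary may replace $o(n)$ observations. Neither the density nor the known dimension can simply be dropped, whichever estimator is used. We then determine the best exponent. Suppose the conditional law is differentiable in quadratic mean and the efficient information has smallest eigenvalue $\lambda>0$. As $\delta\to0$ slowly enough, the local minimax probability of an error exceeding $\delta$ is $\exp[-\{\lambda/2+o(1)\}n\delta^2]$. A corrected Rényi estimator attains this value in every fixed dimension, without smoothness of the predictor density. In the Gaussian linear model, the corresponding constant for the uncorrected estimator is zero.

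*Key Words and Phrases:* Bahadur efficiency; Influence function; Large deviations; Robustness; Sufficient dimension reduction; Universal consistency.

## 1 Introduction

Sufficient dimension reduction replaces a $p\times1$ predictor $\mathbf X$ by a few linear combinations that retain all of its information about a response $Y$. The smallest subspace with this property is the Central Subspace (CS), and its dimension $d$ is the structural dimension. Since the reduction precedes any modelling, its guarantees should assume as little as possible.

Yin and Cook [23] recover the CS by maximizing a Kullback-Leibler (KL) index, and Iaci and Sriram [13] extend this to Rényi divergences of order $\alpha\in(0,1)$. Theorem 1 of [13] gives almost sure convergence, with $d$ known, under three further conditions. The densities are uniformly continuous. The bandwidth satisfies $\sum_n\exp(-\gamma nh^{2(d+1)})<\infty$ for all $\gamma>0$. Finally, observations at which the unknown densities are small are trimmed, and they must form a vanishing fraction of the sample.

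The most general earlier consistency theorem that we know is that of Fukumizu et al. [11]. It gives convergence in probability under a continuity condition on conditional expectations and a moment condition. Sheng and Yin [20] need independence between projections of $\mathbf X$, Hong et al. [12] treat a single index, and Dong et al. [8] assume a uniform law of large numbers over a sieve. Xia [22] and Ma and Zhu [16] obtain root-$n$ results under smoothness conditions, and [16] identifies the efficient information. We know of no earlier result on the optimal exponential rate of consistency for the CS.

Our goal is to settle when the CS can be recovered consistently, and how fast the error probability can decay. Theorem 1 removes the continuity and trimming conditions of [13], requires only $h\to0$ and $nh^{d+1}\to\infty$ of a common bandwidth, and gives an exponential bound that survives adversarial contamination. Theorem 2 shows that no estimator can dispense with the density or with knowledge of $d$ in general. Theorem 3 gives the optimal local exponent under differentiability in quadratic mean and nonsingular information, together with an estimator that attains it. Throughout, $p$ is fixed. We make no claim of root-$n$ normality or of fast computation.

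Several tools are borrowed. The proof of Theorem 1 follows the $L_1$ approach of Devroye [6] and the partition counting of Lugosi and Nobel [15]. Theorem 2 uses the mixtures of Ritov and Bickel [18] and Shah and Peters [19], and is modelled on the testability results of Cover [4] and Dembo and Peres [5]; Boeken et al. [3] give a related negative result for conditional independence. The exponent criterion is due to Bahadur [1]. Lower bounds of the type in Theorem 3(i) are known from Puhalskii and Spokoiny [17] and Ermakov [9, 10], so the new content of that theorem is attainment for the CS. Our corrected estimator combines minimum Hellinger distance (Beran [2]) with a one-step update (Le Cam [14]).

Section 2 defines the Rényi estimator and treats consistency. Section 3 treats error exponents and the influence function of the corrected estimator. All proofs are in the Appendix.

### 1.1 Motivation

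Consider $Y=\mathbf a^\top\mathbf X+\sigma\varepsilon$, where $|\mathbf a|=1$ and $(\mathbf X,\varepsilon)$ is standard normal. With Gaussian kernels, the Rényi estimator misses $\mathbf a$ by more than $\delta$ with probability at most $e^{-nc(\delta)}$, where $c(\delta)>0$. However, $c(\delta)$ is necessarily $o(\delta^2)$. The reason is that a fine, inexpensive fluctuation of the data can raise the index in one wrong direction without affecting the directions near $\mathbf a$. The corrected estimator is insensitive to such fluctuations and has exponent at least $\{1+o(1)\}\delta^2/(2\sigma^2)$. This is the local minimax value even though the estimator does not use linearity or normality.

## 2 Methodology

### 2.1 Introduction

Let $(Y_i,\mathbf X_i)$, $i\le n$, be independent with Lebesgue density $f$ on $\mathbb R^{1+p}$, and fix $1\le d<p$. A subspace $\mathcal S$, with orthogonal projection $P_{\mathcal S}$, is a Dimension Reduction Subspace (DRS) if $Y\perp\!\!\!\perp\mathbf X\mid P_{\mathcal S}\mathbf X$. The CS, written $\mathcal S_{Y|\mathbf X}$, is the intersection of all DRSs, provided this intersection is a DRS.

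Let $\mathcal G$ be the compact set of $d$-dimensional subspaces, with distance
$$m(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|_F/\sqrt2 .$$
Inside $m$, a matrix $\mathbf A$ stands for its column space $\mathcal S(\mathbf A)$. Let $\mathcal D(f)$ be the set of DRSs in $\mathcal G$. If the CS exists and has dimension $d$, then $\mathcal D(f)=\{\mathcal S_{Y|\mathbf X}\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L_2$, and $H(g,f)=\|\sqrt g-\sqrt f\|$.

### 2.2 Identification of the CS

Let $\Lambda=(c,\mathbf A)$, where $c\neq0$ and $\mathbf A$ is $p\times d$ of rank $d$. Write $f_\Lambda$ for the density of $(cY,\mathbf A^\top\mathbf X)$, and $f_{\mathbf A}$ when $c=1$. For a density or measure $g$ on $\mathbb R\times\mathbb R^d$, let $g^\times$ be the product of its two marginals. The index of [13] is
$$\mathcal R_\alpha(\Lambda)=\frac{\ln I(f_\Lambda)}{\alpha-1},\qquad I(g)=\int g^\alpha(g^\times)^{1-\alpha},\qquad 0<\alpha<1 .$$
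It depends only on $\mathcal S(\mathbf A)$. Let $\mathcal M_\alpha(f)$ be its set of maximizers in $\mathcal G$.

**Proposition 1:** *For every density $f$:*

*(i) $\Lambda\mapsto f_\Lambda$ is continuous in $L_1$, and $\mathcal R_\alpha$ is continuous.*

*(ii) If $\mathcal D(f)\neq\emptyset$, then $\mathcal M_\alpha(f)=\mathcal D(f)$.*

Part (ii) is due to [13]. Appendix A.1 proves both parts.

### 2.3 Sample estimation

Let $K(y,\mathbf u)=K_1(y)K_2(\mathbf u)$ be a product of continuous probability densities on $\mathbb R$ and $\mathbb R^d$. We assume that the kernel and the bandwidths satisfy
$$K(0)>0,\qquad\int\sup_{|\mathbf z'-\mathbf z|\le1}K(\mathbf z')\,d\mathbf z<\infty,\qquad h_0,h\to0,\qquad nh_0h^d\to\infty. \tag{1}$$
The Gaussian kernel used in [13] qualifies. Put $K_n(y,\mathbf u)=K(y/h_0,\mathbf u/h)/(h_0h^d)$ and $\mathbf z_i=(cY_i,\mathbf A^\top\mathbf X_i)$, and define
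$$\widehat f_\Lambda(\mathbf z)=\frac1n\sum_jK_n(\mathbf z-\mathbf z_j),\qquad \widehat I(\Lambda)=\frac1n\sum_i\left\{\frac{\widehat f_\Lambda^\times(\mathbf z_i)}{\widehat f_\Lambda(\mathbf z_i)}\right\}^{1-\alpha},\qquad \widehat{\mathcal R}_\alpha=\frac{\ln\widehat I}{\alpha-1}.$$
This is the sample index (4) of [13], with no observation trimmed. Let $\widehat{\mathbf A}$ be any maximizer of $\widehat{\mathcal R}_\alpha(1,\mathbf A)$ subject to $\mathbf A^\top\mathbf A=\mathbf I$.

### 2.4 Consistency

**Theorem 1 (Consistency)** *Assume (1). Let $f$ be any density, $\mathcal L$ a compact set of pairs $\Lambda$, and $\epsilon>0$. There is $\eta>0$ such that, for all large $n$ and outside an event of probability at most $e^{-\eta n}$,*
$$\sup_{\Lambda\in\mathcal L}|\widehat{\mathcal R}_\alpha(\Lambda)-\mathcal R_\alpha(\Lambda)|\le\epsilon\qquad\text{and}\qquad m\{\widehat{\mathbf A},\mathcal M_\alpha(f)\}\le\epsilon .$$
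*These bounds hold simultaneously for the sample and for every dataset obtained from it by replacing at most $\eta n$ observations.*

*In particular, if the CS exists and has dimension $d$, then $m(\widehat{\mathbf A},\mathcal S_{Y|\mathbf X})\to0$ almost surely, even when $o(n)$ observations are replaced arbitrarily.*

Appendix A.2 contains the proof.

Uniformity over $\mathcal L$ also covers the estimator as it is computed in [13], with the constraint $\mathbf A^\top\widehat\Sigma_{\mathbf X}\mathbf A=\mathbf I$ and data-based bandwidths. If second moments are finite, the pairs $(1/s_y,\mathbf A)$, with $s_y$ the sample standard deviation of $Y$, almost surely lie eventually in a fixed compact set. The bandwidths of [13] give $nh_0h^d\asymp n^{4/5-d/(d+4)}$. That estimator is therefore strongly consistent on uncontaminated data for $d\le15$.

### 2.5 Necessity of the assumptions

Here consistency means only convergence in probability at each fixed law.

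**Theorem 2 (Necessity)**

*(i) Let $p\ge2$. No estimator of the structural dimension, and hence no estimator of the CS, is consistent at every positive, uniformly continuous density whose structural dimension is one or two.*

*(ii) Let $p=2$. Consider the laws whose CS exists and has dimension one, where $Y$ has a density and $\mathbf X$ is a mixture of an absolutely continuous law and a discrete law. No estimator of the CS is consistent at all of them.*

Appendix A.3 contains the proof. By part (i), no rule for selecting $d$ can be consistent under uniform continuity alone.

## 3 Error exponents

### 3.1 Introduction

Suppose that $\mathcal D(f)=\{\mathcal S_0\}$. Choose an orthogonal matrix $\mathbf O=(\mathbf A,\mathbf A_\perp)$ with $\mathcal S(\mathbf A)=\mathcal S_0$, and put $\mathbf U=\mathbf A^\top\mathbf X$. The subspaces near $\mathcal S_0$ are $\mathcal S_\theta=\mathcal S(\mathbf A+\mathbf A_\perp\theta)$, where the matrix $\theta$ is also read as a vector of length $q=d(p-d)$. Write $\theta(\mathcal S)$ for the coordinate of $\mathcal S$. Differentiating $P_{\mathcal S_\theta}$ gives
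$$m(\mathcal S_\theta,\mathcal S_{\theta'})=|\theta-\theta'|\{1+o(1)\}\qquad(\theta,\theta'\to0). \tag{2}$$

We call $f$ *regular* if, in addition, two conditions hold.

(R1) There are conditional densities $k_\theta$ such that $f_\theta(y,\mathbf x)=f_{\mathbf X}(\mathbf x)\,k_\theta\{y\mid(\mathbf A+\mathbf A_\perp\theta)^\top\mathbf x\}$ satisfies
$$\big\|\sqrt{f_\theta}-\sqrt f-\tfrac12\theta^\top\ell\sqrt f\big\|=o(|\theta|)$$
for some $\ell$ with $\mathrm E|\ell|^2<\infty$.

(R2) With $\mathbf s=\ell-\mathrm E(\ell\mid Y,\mathbf U)$, the matrix $\mathbf J=\mathrm E(\mathbf s\mathbf s^\top)$ has smallest eigenvalue $\lambda>0$.

One may take $k_\theta$ to be the true conditional density. Then (R1) is ordinary differentiability in quadratic mean of the model in which everything but $\theta$ is known. No smoothness of $f_{\mathbf X}$ is required. For smooth models, $\mathbf s$ is the efficient score of [16]. The model of Section 1.1 is regular with $\lambda=\sigma^{-2}$.

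### 3.2 The uncorrected estimator

**Proposition 2:** *Assume (1) and $\mathcal D(f)=\{\mathcal S_0\}$. Suppose that $\mathcal R_\alpha(\mathcal S_0)-\mathcal R_\alpha(\mathcal S)=O\{m(\mathcal S,\mathcal S_0)^2\}$, and that $\mathrm P\{(f_{\mathbf A}/f_{\mathbf A}^\times)(Y,\mathbf U)<c\}>0$ for every $c>0$. Then*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac{-\ln\mathrm P\{m(\widehat{\mathbf A},\mathcal S_0)>\delta\}}{n\delta^2}=0 .$$

Appendix A.4 contains the proof.

Both hypotheses hold in Section 1.1. There the index is a smooth function of a correlation, and $f_{\mathbf A}(0,u)/f_{\mathbf A}^\times(0,u)\to0$ as $u\to\infty$.

### 3.3 A corrected estimator

For a density $g$ on $\mathbb R^{1+p}$, let $\Pi_{g,\mathcal S}$ be the orthogonal projection of $L_2$ onto the functions of the form $\sqrt{g_{\mathbf X}(\mathbf x)}\,b(y,P_{\mathcal S}\mathbf x)$. Define
$$\xi(g,\mathcal S)=\Pi_{g,\mathcal S}\sqrt g,\qquad e(g,\mathcal S)=\sqrt g-\xi(g,\mathcal S).$$
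Then $-\ln(1-\|e\|^2)$ is the least Rényi divergence of order $1/2$ between $g$ and a density of the form $g_{\mathbf X}(\mathbf x)k(y,P_{\mathcal S}\mathbf x)$. It is a conditional form of Sibson's information [21]. A subspace $T(g)$ is computed as follows, with all choices made by a fixed rule.

*Step 1:* Let $\widetilde{\mathcal S}$ minimize $\|e(g,\mathcal S)\|$ over $\mathcal G$, and let $r$ be the minimum. If $r=0$, return $\widetilde{\mathcal S}$.

*Step 2:* Choose an orthogonal matrix $\widetilde{\mathbf O}$ whose first $d$ columns span $\widetilde{\mathcal S}$, and let $\widetilde{\mathcal S}_\vartheta$ be the corresponding chart. With $t=r^{1/4}$ and coordinate vectors $\mathbf e_j$, put
$$G_j=\{\xi(g,\widetilde{\mathcal S}_{t\mathbf e_j})-\xi(g,\widetilde{\mathcal S})\}/t,\qquad j\le q .$$

*Step 3:* Return $T(g)=\widetilde{\mathcal S}_\vartheta$, where $\vartheta$ minimizes $\|e(g,\widetilde{\mathcal S})-\sum_j\vartheta_jG_j\|^2+t|\vartheta|^2$.

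The step $t$ is tied to the lack of fit $r$, and not to $n$. The differences $G_j$ therefore ignore the fine fluctuations described in Section 1.1.

To apply $T$ to data, cut each axis into $k_n$ intervals of equal standard normal probability. This gives $N_n=k_n^{p+1}$ cells, and we require $k_n\to\infty$ and $N_n=o(n)$. For a law $g$, let $\bar g$ be the density that has the same cell probabilities as $g$ and is proportional to the standard normal density on each cell. Let $\widehat g$ be the density so obtained from the empirical law, and set $\widehat{\mathcal S}=T(\widehat g)$. Since $\widehat g$ takes finitely many values, $\widehat{\mathcal S}$ is measurable.

### 3.4 Influence function

**Proposition 3:**

*(i) If $\mathcal D(f)\ne\emptyset$, then $m\{T(g),\mathcal D(f)\}\to0$ as $H(g,f)\to0$.*

*(ii) If $f$ is regular, then as $H(g,f)\to0$ over all densities $g$,*
$$\theta\{T(g)\}=\Psi(g)+o\{H(g,f)\},\qquad\Psi(g)=2\mathbf J^{-1}\langle\mathbf s\sqrt f,\sqrt g-\sqrt f\rangle .$$
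*The same expansion holds for $\theta(\mathcal S)$, uniformly over $\mathcal S\in\mathcal D(g)$.*

Appendix A.5 contains the proof.

Thus $T$ is Fréchet differentiable in Hellinger distance, and its influence function is the efficient one, $\mathbf J^{-1}\mathbf s$.

### 3.5 The optimal exponent

For a regular $f$ and a fixed $\kappa>\sqrt\lambda/2$, define the local risk of an estimator $T_n$ by
$$\pi_n(T_n,\delta)=\sup\big\{\mathrm P_g\{m(T_n,\mathcal S)>\delta\}:\ H(g,f)\le\kappa\delta,\ \mathcal S\in\mathcal D(g)\big\}.$$
The densities $g$ in this supremum need not be regular. Also put
$$\varepsilon_n=H(\bar f,f)+\Big\{n^{-1}\ln\tbinom{n+N_n}{N_n}\Big\}^{1/2}.$$
Histograms converge in $L_1$ and $N_n=o(n)$, so $\varepsilon_n\to0$ for every $f$.

**Theorem 3 (Optimal exponent)** *Let $f$ be regular, and let $n\to\infty$ and $\delta\to0$ along any sequence with $\varepsilon_n/\delta\to0$.*

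*(i) Every estimator satisfies $\pi_n(T_n,\delta)\ge\exp[-\{\lambda/2+o(1)\}n\delta^2]$.*

*(ii) The corrected estimator satisfies $\pi_n(\widehat{\mathcal S},\delta)\le\exp[-\{\lambda/2+o(1)\}n\delta^2]$. This remains true when $o(n\delta^2)$ observations are replaced arbitrarily.*

Appendix A.6 contains the proof.

The estimator $\widehat{\mathcal S}$ does not depend on $f$, $\delta$ or $\kappa$. A diagonal argument in (ii) gives
$$\liminf_{\delta\to0}\liminf_{n\to\infty}\frac{-\ln\mathrm P\{m(\widehat{\mathcal S},\mathcal S_0)>\delta\}}{n\delta^2}\ge\frac\lambda2,$$
in contrast with Proposition 2. Without regularity, $\widehat{\mathcal S}$ is still exponentially consistent whenever the CS has dimension $d$. This follows from Proposition 3(i) and inequality (7) below.

## A Appendix

### A.1 Proof of Proposition 1

Locally in $\Lambda$, complete the map $(y,\mathbf x)\mapsto(cy,\mathbf A^\top\mathbf x)$ continuously to an invertible linear map. The transformed density is $L_1$-continuous in that map, by approximation with continuous functions of compact support. Marginalization is an $L_1$ contraction, so $f_\Lambda$ is continuous. Hölder's inequality gives $I\le1$ and
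$$|I(g)-I(g')|\le\|g-g'\|_1^\alpha+\|g^\times-g'^\times\|_1^{1-\alpha}. \tag{3}$$
Also $I(g)>0$, since $g\ll g^\times$. This proves (i).

Let $L=f/(f_Yf_{\mathbf X})$, and let $\mathrm E^*$ denote expectation under $f_Yf_{\mathbf X}$. Then
$$I(f_{\mathbf A})=\mathrm E^*[\{\mathrm E^*(L\mid Y,\mathbf A^\top\mathbf X)\}^\alpha]\ge\mathrm E^*L^\alpha .$$
By strict concavity, equality holds exactly when $L$ is a function of $(Y,\mathbf A^\top\mathbf X)$, that is, when $\mathcal S(\mathbf A)$ is a DRS. This proves (ii). ∎

### A.2 Proof of Theorem 1

Fix a small $\tau>0$ and partition $\mathbb R^{1+d}$ into cells with sides $\tau h_0,\tau h,\ldots,\tau h$. In this proof only, a bar denotes the ordinary histogram density on these cells. Let $K^+(\mathbf z)$ and $K^-(\mathbf z)$ be the supremum and infimum of $K$ over $\{|\mathbf z'-\mathbf z|_\infty\le2\tau\}$, and let $K_n^\pm$ be their rescaled versions. By (1) and dominated convergence, $\kappa^\pm=\int K^\pm\to1$ as $\tau\to0$.

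*A deterministic bound.* For any probability measure $\mu$ and any $\mathbf z,\mathbf z'$ in the same cell,
$$(\bar\mu*K_n^-)(\mathbf z')\le(\mu*K_n)(\mathbf z)\le(\bar\mu*K_n^+)(\mathbf z').$$
Apply this to the empirical measure $\nu$ of the $\mathbf z_i$ and to $\nu^\times$, and average over $\mathbf z'$. We obtain $\Phi^-\le\widehat I(\Lambda)\le\Phi^+$, where
$$\Phi^\pm=\int\bar\nu\left(\frac{\bar\nu^\times*K_n^\pm}{\bar\nu*K_n^\mp}\right)^{1-\alpha}.$$
Keeping only the cell of the argument shows that $\bar\nu*K_n^-\ge c_\tau\bar\nu$, where $c_\tau=\tau^{d+1}\inf_{|\mathbf z|_\infty\le3\tau}K(\mathbf z)>0$. Both integrands are therefore at most
$$c_\tau^{\alpha-1}\bar\nu^\alpha(\bar\nu^\times*K_n^+)^{1-\alpha}\le c_\tau^{\alpha-1}(\bar\nu+\bar\nu^\times*K_n^+). \tag{4}$$

Now take any sequence of datasets with $n\to\infty$, $\Lambda_n\to\Lambda$ and $\|\bar\nu-f_{\Lambda_n}\|_1\to0$. Then
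$$\bar\nu\to f_\Lambda,\qquad\bar\nu*K_n^\pm\to\kappa^\pm f_\Lambda,\qquad\bar\nu^\times*K_n^\pm\to\kappa^\pm f_\Lambda^\times$$
in $L_1$, and almost everywhere along a further subsequence. Where $f_\Lambda=0$, the integrands tend to zero by the first bound in (4). The second bound converges in $L_1$, so generalized dominated convergence gives
$$\Phi^\pm\to(\kappa^\pm/\kappa^\mp)^{1-\alpha}I(f_\Lambda).$$

Given $\epsilon'>0$, choose $\tau$ with $(\kappa^+/\kappa^-)^{1-\alpha}<1+\epsilon'/2$. By compactness of $\mathcal L$ there is then $\eta_0>0$ such that, for large $n$, every dataset and every $\Lambda\in\mathcal L$,
$$\|\bar\nu-f_\Lambda\|_1\le7\eta_0\quad\Longrightarrow\quad|\widehat I(\Lambda)-I(f_\Lambda)|\le\epsilon'. \tag{5}$$

*The probability bound.* The set $\{f_\Lambda:\Lambda\in\mathcal L\}$ is compact in $L_1$. Hence $\sup_\Lambda\|\bar f_\Lambda-f_\Lambda\|_1\le\eta_0$ for large $n$. Also, some fixed cube has probability at least $1-\eta_0$ under every $f_\Lambda$. Cover it by a box consisting of $N=O\{1/(h_0h^d)\}=o(n)$ cells. Let $\mathcal E$ consist of all unions formed from these cells and the complement of the box. Then
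$$\|\bar\nu-\bar f_\Lambda\|_1\le2\sup_{E\in\mathcal E}\Big|\nu(E)-\int_Ef_\Lambda\Big|+2\eta_0 .$$

For $n$ given points, the allocation of the $\mathbf z_i$ to these cells is determined by the signs of at most $M=n(d+1)(N+1)$ affine functions of $\Lambda\in\mathbb R^{1+pd}$. There are at most $(2M+1)^{1+pd}$ sign patterns. So the preimages of the sets $E\in\mathcal E$, as $\Lambda$ varies, have shatter coefficient
$$S(n)\le2^{N+1}(2M+1)^{1+pd}=e^{o(n)}.$$
By the Vapnik-Chervonenkis inequality [7, Theorem 12.5], empirical and true probabilities differ by more than $\eta_0$ somewhere in this class with probability at most $8S(n)e^{-n\eta_0^2/32}$.

Replacing $\eta_0n$ observations changes $\bar\nu$ by at most $2\eta_0$ in $L_1$. The hypothesis of (5) thus holds for all $\Lambda$ and all such replacements, outside an event of exponentially small probability.

Since $\inf_{\mathcal L}I(f_\Lambda)>0$, the first assertion follows. By continuity and compactness, $\mathcal R_\alpha$ falls short of its maximum by a fixed positive amount at distance $\epsilon$ or more from $\mathcal M_\alpha(f)$. Applying the first assertion to the orthonormal matrices, with a third of this amount, gives the second. The Borel-Cantelli lemma and Proposition 1 finish the proof. ∎

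### A.3 Proof of Theorem 2

*Part (i).* Let $\phi$ be the standard normal density on $\mathbb R^{1+p}$, and let $\psi=\tanh$. Let $\mathcal B$ be the complete metric space of pairs $(a,b)$ of uniformly continuous real functions bounded by $1/4$, with the supremum norm. Define
$$f_{a,b}(y,\mathbf x)=\phi(y,\mathbf x)\{1+a(x_1)\psi(x_2)\}\big[1+\psi(y)\{\psi(x_1)/2+b(x_1)\}\big].$$
These are positive, uniformly continuous densities.

Suppose that $\mathbf X$ has a positive density and that the conditional density of $Y$ is the normal density times $1+\psi(y)k(\mathbf x)$, with $k$ continuous. Then $\mathcal S$ is a DRS exactly when $k$ is invariant under translation by $\mathcal S^\perp$. So the CS exists and is the orthogonal complement of the largest such subspace of translations. As $\psi/2+b$ takes every value in $(-1/4,1/4)$, each $f_{a,b}$ has structural dimension one.

Suppose that $\widehat d_n$ is consistent. The closed sets
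$$F_N=\{(a,b):\mathrm P_{a,b}(\widehat d_n=1)\ge2/3\text{ for all }n\ge N\}$$
cover $\mathcal B$. By Baire's theorem, one of them has an interior point. So there are $N$, $(a_0,b_0)$ and $0<\eta\le1/4$ such that $F_N$ contains
$$\big(a_0+\eta\cos(\omega\,\cdot),\ b_0+\eta\cos(\omega\,\cdot)\big)\qquad\text{for every }\omega.$$

Fix $n\ge N$, average the $n$-fold product density over $\omega\in[0,\Omega]$, and let $\Omega\to\infty$. The first predictor coordinates of the $n$ points are rationally independent almost everywhere. By Weyl's equidistribution theorem, the average converges almost everywhere to the $n$-fold product of
$$g=f_{a_0,b_0}+\tfrac12\eta^2\phi\,\psi(x_2)\psi(y).$$
Dominated convergence gives $\mathrm P_g(\widehat d_n=1)\ge2/3$ for all $n\ge N$.

The density $g$ is positive and uniformly continuous, and has
$$k(\mathbf x)=\frac{\psi(x_1)}2+b_0(x_1)+\frac{\eta^2\psi(x_2)}{2\{1+a_0(x_1)\psi(x_2)\}}.$$
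This function is strictly increasing in $x_2$. If it depended on a single linear combination, its range over $x_2$ would be the same for every $x_1$. That range has length at most $16\eta^2/15<1/2$ and contains $\psi(x_1)/2+b_0(x_1)$, which is impossible. So $g$ has structural dimension two, contradicting consistency.

Subspaces of different dimensions are at distance at least $1/\sqrt2$, so the assertion about the CS follows.

*Part (ii).* For $t\in[0,\pi)$, write $\pi_t(\mathbf x)=x_1\cos t+x_2\sin t$. Let $c=(a,b_1,b_2,\ldots)$ range over $[1/2,1]\times\prod_j[0,2^{-j-2}]$, and let $C=\{0,a,b_1,b_2,\ldots\}$, a closed set. Draw a label $\zeta$ and a predictor from the following four components, with equal probabilities:

- $\zeta=0$, and $\mathbf X$ is uniform on the unit disc.
- $\zeta=1$, and $\mathbf X$ is standard normal conditioned on $\min_{t\in C}|\pi_t(\mathbf X)|>1$.
- $\zeta=0$, and $\mathbf X=0$.
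- $\zeta=1$, and $\mathbf X=(-\sin r,\cos r)^\top$, where $r$ has a fixed law charging exactly the rationals in $[0,1]$.

Let $Y$ be $\zeta$ plus an independent uniform variable on $(0,1)$, and call the resulting law $\mathrm P_c$.

The label is almost surely a function of $\mathbf X$. So the line with angle $t$ is a DRS exactly when the two laws of $\pi_t(\mathbf X)$ given $\zeta$ are mutually singular. Their atoms are disjoint exactly when $t$ is not a rational in $[0,1]$. Their continuous parts are singular if $t\in C$. If $t\notin C$, all sufficiently distant points of the strip $\{|\pi_t|<1\}$ satisfy the conditioning event, so the continuous parts overlap. The one-dimensional DRSs are therefore the irrational elements of $C$. If there is exactly one, it is the CS.

The map $c\mapsto\mathrm P_c$ is continuous from the product topology to total variation. Indeed, $\min_{t\in C}|\pi_t(\mathbf x)|$ is continuous in $c$, and it equals one only on a null set of $\mathbf x$, by homogeneity.

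Suppose that $T_n$ is consistent. Let $E_n$ be the event that $T_n$ is within $1/10$ of a line with angle in $[0,1/8]$. The sets
$$O_N=\{c:\mathrm P_c(E_n)>1/2\text{ for some }n\ge N\}$$
are open. Let $\mathcal C$ consist of those $c$ with $a$ irrational and all $b_j$ rational. Give $a$ its usual topology and each $b_j$ the discrete topology. Then $\mathcal C$ is completely metrizable, and each $O_N\cap\mathcal C$ is open in it.

Each is also dense. A basic open set restricts $a$ to an interval and fixes $b_1,\ldots,b_k$. Take $a$ rational in that interval, $b_{k+1}$ irrational, and all later $b_j$ rational. The CS then has angle $b_{k+1}$, so this point lies in $O_N$. A small change making $a$ irrational and $b_{k+1}$ rational stays in $O_N$ and enters the basic set.

By Baire's theorem, some $c\in\mathcal C$ lies in every $O_N$. Its CS has angle $a\ge1/2$, so consistency forces $\mathrm P_c(E_n)\to0$. This is a contradiction. ∎

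### A.4 Proof of Proposition 2

Fix $c>0$ and a small $\delta$. Obtain $\mathbf B$ from $\mathbf A$ by replacing the first column $\mathbf a_1$ with $\mathbf b=(1-4\delta^2)^{1/2}\mathbf a_1+2\delta\mathbf a'$, where $\mathbf a'\perp\mathcal S_0$ is a unit vector. Then $m(\mathbf B,\mathcal S_0)=2\delta$ and $I(f_{\mathbf B})\le I(f_{\mathbf A})+C\delta^2$, with $C$ independent of $c$.

Let $E=\{0<f_{\mathbf B}<cf_{\mathbf B}^\times\}$ and $\mu=\int_Ef_{\mathbf B}$. By Proposition 1(i) and Fatou's lemma, $\mu$ is bounded away from zero as $\delta\to0$. For $0<t<1/2$, define densities
$$g_k\propto f(y,\mathbf x)\big[1+t\,1_E(y,\mathbf B^\top\mathbf x)\cos\{k(y+\mathbf b^\top\mathbf x)\}\big].$$
The normalizing constants tend to one as $k\to\infty$.

Let $F$ be integrable, and let $\boldsymbol\omega$ be a unit vector whose inner product with $(1,\mathbf b)$ is at least $\delta$. Integrating $F\cos\{k(y+\mathbf b^\top\mathbf x)\}$ along $\boldsymbol\omega$ leaves a function whose $L_1$ norm tends to zero, uniformly in $\boldsymbol\omega$. For smooth $F$ of compact support this follows by integration by parts, and in general by approximation.

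If $m(\mathbf A',\mathcal S_0)\le\delta$, then $|(\mathbf I-P_{\mathcal S(\mathbf A')})\mathbf b|\ge\delta$. Hence, by (3) and uniformly over such $\mathbf A'$,
$$I\{(g_k)_{\mathbf A'}\}\to I(f_{\mathbf A'})\ge I(f_{\mathbf A}).$$
The same observation gives $(g_k)_{\mathbf B}^\times\to f_{\mathbf B}^\times$ in $L_1$. By strict concavity, the mean of $(1+t\cos x)^\alpha$ over a period is at most $1-c_\alpha t^2$ for some $c_\alpha>0$. The Riemann-Lebesgue lemma for periodic functions then gives
$$\lim_kI\{(g_k)_{\mathbf B}\}\le I(f_{\mathbf A})+C\delta^2-c_\alpha t^2c^{\alpha-1}\mu .$$

Choose $t^2=2C\delta^2c^{1-\alpha}/(c_\alpha\mu)$, which is less than $1/4$ for small $\delta$. For a sufficiently large fixed $k$, the compact set $\mathcal M_\alpha(g_k)$ misses the closed $\delta$-ball about $\mathcal S_0$. By Theorem 1, the event $V_n=\{m(\widehat{\mathbf A},\mathcal S_0)>\delta\}$ has $g_k$-probability tending to one. Moreover,
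$$D_{KL}(g_k\|f)\le\int(g_k-f)^2/f\le t^2\mu$$
for large $k$. The data processing inequality gives
$$-\mathrm P_{g_k}(V_n)\ln\mathrm P_f(V_n)\le nD_{KL}(g_k\|f)+\ln2 .$$
Hence $\limsup_n-(n\delta^2)^{-1}\ln\mathrm P_f(V_n)\le2Cc^{1-\alpha}/c_\alpha$ for all small $\delta$. Since $c$ is arbitrary, the result follows. ∎

### A.5 Proof of Proposition 3

Write $\rho=H(g,f)$.

**Lemma 1** *For all densities $f$ and $g$:*

*(a) $\|\xi(g,\mathcal S)-\xi(f,\mathcal S)\|\le2\rho$.*

*(b) If $F\in L_2$ vanishes where $f_{\mathbf X}=0$, then $\mathcal S\mapsto\Pi_{f,\mathcal S}F$ is continuous.*

*(c) $e(f,\mathcal S)=0$ exactly when $\mathcal S\in\mathcal D(f)$.*

*Proof.* Use orthonormal coordinates $(\mathbf v,\mathbf z)$ on $\mathcal S\oplus\mathcal S^\perp$. For fixed $\mathbf v$, regard the slice $F_{\mathbf v}(y,\mathbf z)$ as a Hilbert-Schmidt operator, and let $a_{\mathbf v}$ be the slice of $\sqrt{f_{\mathbf X}}$. Then
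$$(\Pi_{f,\mathcal S}F)_{\mathbf v}=F_{\mathbf v}P(a_{\mathbf v}),$$
where $P(a)$ is the projection onto the span of $a$.

Let $M,M'$ be corresponding slices of $\sqrt f,\sqrt g$, and let $a,a'$ be those of $\sqrt{f_{\mathbf X}},\sqrt{g_{\mathbf X}}$. Then $\|M\|=\|a\|$ and $\|a-a'\|\le\|M-M'\|$. If $a$ and $a'$ are nonzero, $\|P(a)-P(a')\|_{op}$ is the sine of their angle, which is at most $\|a-a'\|/\|a\|$. Thus
$$\|MP(a)-M'P(a')\|\le2\|M-M'\|.$$
This is also true if $a$ or $a'$ vanishes. Squaring and integrating over $\mathbf v$ proves (a).

For (b), take convergent subspaces with convergent frames. Rotations act continuously on $L_2$, so along a subsequence the slices of $F$ and $\sqrt{f_{\mathbf X}}$ converge for almost every $\mathbf v$. The map $P$ is continuous at every $a\neq0$, and $F_{\mathbf v}=0$ when $a_{\mathbf v}=0$. Dominated convergence proves (b).

Finally, $e(f,\mathcal S)=0$ says that $f(y\mid\mathbf x)$ depends on $\mathbf x$ only through $P_{\mathcal S}\mathbf x$, which is (c). ∎

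**Lemma 2** *Let $f$ be regular.*

*(a) $\xi(f,\mathcal S_\theta)=\sqrt f+\frac12\theta^\top\mathbf s\sqrt f+o(|\theta|)$ in $L_2$.*

*(b) If $\rho\to0$ and $\mathcal S\to\mathcal S_0$, then $\langle\mathbf s\sqrt f,\xi(g,\mathcal S)-\xi(f,\mathcal S)\rangle=o(\rho)$.*

*Proof.* Conditional independence gives $\Pi_{f,\mathcal S_0}(\ell\sqrt f)=\mathrm E(\ell\mid Y,\mathbf U)\sqrt f$. Hence $\Pi_{f,\mathcal S_0}(\mathbf s\sqrt f)=0$. Since $\sqrt{f_\theta}$ lies in the range of $\Pi_{f,\mathcal S_\theta}$, condition (R1) and Lemma 1(b) give
$$e(f,\mathcal S_\theta)=-\tfrac12(\mathrm{Id}-\Pi_{f,\mathcal S_\theta})(\theta^\top\ell\sqrt f)+o(|\theta|)=-\tfrac12\theta^\top\mathbf s\sqrt f+o(|\theta|).$$
This is (a).

All $f_\theta$ have the same $\mathbf X$ marginal, so $\mathrm E(\ell\mid\mathbf X)=0$. Consequently $\mathrm E(\mathbf s\mid\mathbf X)=-\mathrm E(\ell\mid\mathbf U)=0$.

Write $\xi(g,\mathcal S)=\sqrt{g_{\mathbf X}}\,b$. Here $b$ is the conditional expectation under $g$ of $\sqrt{g(y\mid\mathbf X)}$ given $P_{\mathcal S}\mathbf X$, set to zero on slices where $g_{\mathbf X}$ vanishes. By Jensen's inequality, $\int b^2dy\le1$. Decompose
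$$\xi(g,\mathcal S)-\xi(f,\mathcal S)=(\sqrt{g_{\mathbf X}}-\sqrt{f_{\mathbf X}})\,b+F,\qquad F=\sqrt{f_{\mathbf X}}\,b-\xi(f,\mathcal S).$$
The first term has norm at most $\rho$, so $\|F\|\le3\rho$. As $F$ lies in the range of $\Pi_{f,\mathcal S}$, Lemma 1(b) gives
$$\langle\mathbf s\sqrt f,F\rangle=\langle\Pi_{f,\mathcal S}(\mathbf s\sqrt f),F\rangle=o(\rho).$$

Let $w(\mathbf x)=\int\{b-\sqrt{f(y\mid\mathbf x)}\}^2dy$, so that $w\le4$. Since $\mathrm E(\mathbf s\mid\mathbf X)=0$, two applications of Cauchy-Schwarz bound the contribution of the first term by
$$\rho\,[\mathrm E\{w(\mathbf X)|\mathbf s|^2\}]^{1/2}.$$
Now $\sqrt{f_{\mathbf X}}\,b=\xi(f,\mathcal S)+F\to\sqrt f$, so $w(\mathbf X)\to0$ in probability. This contribution is therefore $o(\rho)$ as well. ∎

*Proof of Proposition 3.* Lemma 1 gives $\|e(g,\mathcal S)-e(f,\mathcal S)\|\le3\rho$ for every $\mathcal S$. Hence $r\le3\rho$ and $\|e(f,\widetilde{\mathcal S})\|\le6\rho$. By continuity and compactness, $\widetilde{\mathcal S}$ approaches $\mathcal D(f)$. Comparing with $\vartheta=0$ in Step 3 gives $|\vartheta|\le r^{7/8}$; we set $\vartheta=0$ if $r=0$. This proves (i).

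For (ii), put $\widetilde\theta=\theta(\widetilde{\mathcal S})$ and $\widetilde e=e(g,\widetilde{\mathcal S})$. Lemma 2(a) and (R2) give $\widetilde\theta=O(\rho)$. Both parts of Lemma 2 then give
$$\langle\mathbf s\sqrt f,\widetilde e\rangle=\langle\mathbf s\sqrt f,\sqrt g-\sqrt f\rangle-\tfrac12\mathbf J\widetilde\theta+o(\rho),$$
that is,
$$\widetilde\theta+2\mathbf J^{-1}\langle\mathbf s\sqrt f,\widetilde e\rangle=\Psi(g)+o(\rho). \tag{6}$$
This argument applies to every minimizer in Step 1. A subspace in $\mathcal D(g)$ is a minimizer with $\widetilde e=0$, so the last assertion of (ii) follows.

It suffices to prove the remaining assertion along subsequences on which $\widetilde{\mathbf O}$ converges. A change of the frame $\mathbf O$ transforms $\theta$, $\mathbf s$ and $\Psi$ by the same orthogonal map, so we may assume that $\widetilde{\mathbf O}\to\mathbf O$. The coordinate $\theta(\widetilde{\mathcal S}_\vartheta)$ is a smooth function of $(\widetilde{\mathbf O},\vartheta)$, and it equals $\vartheta$ at $\widetilde{\mathbf O}=\mathbf O$. Thus
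$$\theta(\widetilde{\mathcal S}_\vartheta)=\widetilde\theta+\vartheta+o(|\vartheta|).$$
By (6), it remains to show that $\vartheta=2\mathbf J^{-1}\langle\mathbf s\sqrt f,\widetilde e\rangle+o(\rho)$.

If $r<\rho^2$, both $\vartheta$ and $\langle\mathbf s\sqrt f,\widetilde e\rangle$ are $O(\rho^{7/4})$, and the claim holds.

If $r\ge\rho^2$, then $t\to0$ and $\rho/t\to0$. The subspace $\widetilde{\mathcal S}_{t\mathbf e_j}$ has coordinate $t\mathbf e_j+o(t)$, so Lemmas 1(a) and 2(a) give $G_j\to s_j\sqrt f/2$ in $L_2$. The normal equations in Step 3 become
$$\{\mathbf J/4+o(1)\}\vartheta=\tfrac12\langle\mathbf s\sqrt f,\widetilde e\rangle+o(r),$$
and the claim holds again. ∎

### A.6 Proof of Theorem 3

Since $\varepsilon_n\ge n^{-1/2}$ for $n\ge2$, we have $n\delta^2\to\infty$.

*Part (i).* Let $\mathbf v$ be a unit eigenvector of $\mathbf J$ for $\lambda$. Put $t=(1+\eta)\delta$, where $\eta>0$ is small enough that $(1+\eta)\sqrt\lambda/2<\kappa$. Define densities $g_\pm\propto\xi(f,\mathcal S_{\pm t\mathbf v})^2$.

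These densities factorize, so $\mathcal S_{\pm t\mathbf v}\in\mathcal D(g_\pm)$. As $\|\xi\|^2=1-\|e\|^2=1-O(\delta^2)$, Lemma 2(a) gives
$$\sqrt{g_\pm}=\sqrt f\pm\tfrac12t\,\mathbf v^\top\mathbf s\sqrt f+o(\delta).$$
Both laws therefore enter the supremum defining $\pi_n$. By (2), their subspaces are eventually more than $2\delta$ apart. Hence
$$2\pi_n\ge\int\min(g_+^{\otimes n},g_-^{\otimes n}).$$

Put $a=\sqrt{g_+}$, $b=\sqrt{g_-}$ and $Z=\ln(a/b)$. Then $\beta=\int ab=1-\lambda t^2/2+o(\delta^2)$. Let $\mathrm E'$ denote expectation under the density $ab/\beta$. By Jensen's inequality,
$$2\pi_n\ge\beta^n\,\mathrm E'e^{-|Z_1+\cdots+Z_n|}\ge\beta^n\exp\{-n|\mathrm E'Z|-(n\mathrm E'Z^2)^{1/2}\}.$$
The inequality $abZ^2\le(a-b)^2$ gives $\mathrm E'Z^2=O(\delta^2)$. Since $\int a^2=\int b^2$,
$$\beta\,\mathrm E'Z=\int\omega(Z)(a-b)^2,\qquad\omega(x)=\frac{x-\sinh x}{2\cosh x-2}.$$
The function $\omega$ extends continuously to $[-\infty,\infty]$, with $\omega(0)=0$. Also, $(a-b)^2/\delta^2$ converges in $L_1$ to a function vanishing where $f=0$, while $Z\to0$ in $f$-probability. Thus $\mathrm E'Z=o(\delta^2)$, and
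$$\pi_n\ge\exp[-\{(1+\eta)^2\lambda/2+o(1)\}n\delta^2].$$
Letting $\eta\to0$ proves (i).

*Part (ii).* There are at most $\binom{n+N_n}{N_n}$ possible vectors of cell counts. By the multinomial formula, each has probability at most $\exp\{-nD_{KL}(\widehat g\|\bar g)\}$. Therefore, for every $g$ and $x>0$,
$$\mathrm P_g\{D_{KL}(\widehat g\|\bar g)>x\}\le\exp(-nx+n\varepsilon_n^2). \tag{7}$$

Fix $\eta\in(0,1)$ and take $x=(1-\eta)^2\lambda\delta^2/2$. It suffices to show that, eventually, the conditions
$$H(g,f)\le\kappa\delta,\qquad\mathcal S\in\mathcal D(g),\qquad D_{KL}(\widehat g\|\bar g)\le x$$
imply $m\{T(\widehat g),\mathcal S\}\le\delta$. Suppose that this fails along a subsequence.

We have $H^2\le D_{KL}$ and $H(\bar g,\bar f)\le H(g,f)$. So $g$, $\bar g$ and $\widehat g$ are all within $O(\delta)$ of $f$. By Proposition 3 and (2), after passing to a further subsequence there is a fixed unit vector $\mathbf v$ with
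$$m\{T(\widehat g),\mathcal S\}=\mathbf v^\top\{\Psi(\widehat g)-\Psi(g)\}+o(\delta).$$

The function $\mathbf v^\top\mathbf J^{-1}\mathbf s$ has $L_2(f)$ norm at most $\lambda^{-1/2}$. Choose a bounded $\varphi$ within $\tau\in(0,1)$ of it in that norm. For every $g'$ within $O(\delta)$ of $f$,
$$\int\varphi(g'-f)=2\langle\varphi\sqrt f,\sqrt{g'}-\sqrt f\rangle+O(\delta^2).$$
Hence, with $C$ independent of $\tau$,
$$m\{T(\widehat g),\mathcal S\}\le\int\varphi(\widehat g-\bar g)+\int\varphi(\bar g-g)+C\tau\delta+o(\delta). \tag{8}$$

Let $\varphi_n$ be the cellwise average of $\varphi$ under the standard normal law. It is bounded uniformly in $n$ and converges to $\varphi$ in $f$-probability. The second integral in (8) equals
$$\int(\varphi_n-\varphi)(g-f)+\int\varphi(\bar f-f).$$
By Cauchy-Schwarz, this is at most
$$\kappa\delta\,\|(\varphi_n-\varphi)(\sqrt g+\sqrt f)\|+2\|\varphi\|_\infty\varepsilon_n=o(\delta).$$

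For the first integral, apply the variational inequality for the KL divergence with $t=(1-\eta)\lambda\delta$. Since $\varphi$ is bounded and $\bar g\to f$ in $L_1$,
$$t\int\varphi(\widehat g-\bar g)\le x+\ln\int e^{t(\varphi-\int\varphi\bar g)}\,\bar g\le x+\tfrac12t^2(\lambda^{-1/2}+\tau)^2+o(t^2).$$
So (8) is at most $\{1-\eta+C'\tau+o(1)\}\delta$, with $C'$ independent of $\tau$. For small $\tau$ this is less than $\delta$, a contradiction. Letting $\eta\to0$ in (7) gives the bound in (ii).

Finally, replacing $o(n\delta^2)$ observations changes $\widehat g$ by $o(\delta^2)$ in $L_1$, and hence by $o(\delta)$ in Hellinger distance. This changes $\Psi(\widehat g)$ by $o(\delta)$, so (8) still holds for the estimator computed from the altered data. ∎
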